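# A Short Derivation of the Distribution Theory of a Generalized Dirichlet Process Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Dirichlet process with positive integer parameter $\gamma$ is the marginal of a single Dirichlet process, reweighted by a power of a linear functional. From this fact we obtain short proofs of the three principal results of Lijoi, Mena and Prünster (2005). These are the finite-dimensional densities and, for a nonatomic parameter measure, the predictive distributions and the posterior density of the mean of a nonconstant function with a finite logarithmic moment. The third result is not correct as printed. We prove it with amended constants and with its fractional integral read as a boundary limit. The limit can be omitted under absolute convergence, and an example shows that it cannot be omitted in general.

**AMS 2000 Mathematics Subject Classifications:** 62F15, 60G57.

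**Key words:** Bayesian nonparametric inference, change of measure, Dirichlet process, Lauricella functions, means of random probability measures, predictive distributions.

## 1. Introduction

The Dirichlet process of Ferguson (1973) is a gamma process divided by its total mass, and many nonparametric priors arise by normalizing other processes with independent increments. One of them was proposed by Regazzini et al. (2003) and analysed by Lijoi et al. (2005), hereafter LMP. Let $\alpha$ be a finite measure on $\mathbb R$ with total mass $a>0$, and let $\gamma$ be a positive integer. Write $\mu(h)=\int h\,\mathrm d\mu$. Let $\xi$ be the sum of $\gamma$ independent gamma processes with shape measure $\alpha$ and rates $1,\dots,\gamma$, so that for bounded measurable $h\ge0$

$$
\mathrm E\big[\mathrm e^{-\xi(h)}\big]=\exp\Big\{-\sum_{q=1}^{\gamma}\int\log(1+h/q)\,\mathrm d\alpha\Big\}.\tag{1}
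$$

The random probability measure $\tilde P=\xi/\xi(\mathbb R)$ is the *generalized Dirichlet process* with parameters $(\alpha,\gamma)$. Given $\tilde P$, the observations $X_1,X_2,\dots$ are independent with distribution $\tilde P$. We put $\theta=\gamma a$ throughout.

LMP have three principal results, each with its own method.

- The finite-dimensional densities (their Proposition 1) rest on a formula for convolutions of gamma densities from Exton (1976).
- The predictive distributions (their Proposition 3) rest on the partition formula of Pitman (2003) for normalized subordinators.
- The posterior density of a mean (their Proposition 4) is obtained by discretizing along a tree of partitions, differentiating $n$ times an inversion formula of Regazzini et al. (2003), and passing to the limit.

Later work placed these results in a general theory. James et al. (2005, 2009) describe the posterior of a normalized completely random measure through Poisson calculus and a latent variable. James et al. (2010) obtain posterior laws of means in the same generality, treating observations as derivatives. Favaro et al. (2011) study the partition structure and the posterior of the present prior, and Lau (2013) reweights it by functions of the total mass. The work closest to ours is Section 7 of James et al. (2005), on priors built from generalized gamma convolutions. The latent scale variables used there correspond to the labels $r_j$ below.

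Here all three results are deduced from one observation: $\tilde P$ is the marginal of an ordinary Dirichlet process on $\mathbb R\times\{1,\dots,\gamma\}$, reweighted by a bounded density. The finite-dimensional law is then a Dirichlet density times a likelihood ratio. The predictive law is the Pólya urn times a quotient of likelihood ratios. The complicated function in LMP's formula for the mean is a derivative of the posterior Stieltjes transform. Poisson calculus, partition formulae, discretization and transformation formulae for special functions are not needed, and no result of LMP is used. The method is specific to this prior and does not replace the general theory. We do not revisit LMP's results on moments and symmetry.

The ingredients are classical. The reweighting is an instance of the exponential change of measure for gamma processes (Lo and Weng, 1989; Tsilevich et al., 2000; James, 2005), and its finite-dimensional form goes back at least to Dickey (1968). The reading of Lauricella functions as Dirichlet averages is due to Carlson (1963); see also Lijoi and Regazzini (2004). The study of Dirichlet means through Stieltjes transforms is due to Cifarelli and Regazzini (1990), and we derive their identity from the gamma process as Tsilevich et al. (2000) do. Our contribution is to combine these ideas into a direct proof, and to give conditions under which the formula for the mean is valid.

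Section 2 introduces the change of measure. Section 3 treats finite-dimensional distributions, and Section 4 posterior and predictive distributions. Section 5 treats means and lists the corrections that LMP's statement requires. Propositions 1, 3 and 4 are numbered as their counterparts in LMP. All proofs are collected in Appendix A.

## 2. A Change of Measure

For a finite non-null measure $b$ on a Polish space, let $|b|$ be its total mass and $\mathscr D_b$ the law of the Dirichlet process with parameter $b$. We use three standard facts. Logarithms and powers are principal values.

**(F1)** If $Q\sim\mathscr D_b$ and $T$ is an independent $\mathrm{Gamma}(|b|,1)$ variable, then $G=TQ$ is a gamma process with shape $b$ and unit rate. If $\operatorname{Re}h\ge0$ and $\int\log(1+|h|)\,\mathrm db<\infty$, then $G(|h|)<\infty$ almost surely and
$$
\mathrm E\big[\mathrm e^{-G(h)}\big]=\exp\Big\{-\int\log(1+h)\,\mathrm db\Big\}.
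$$
For simple $h$ this is the Laplace transform of the gamma law, and it extends by monotone and dominated convergence.

**(F2)** If $Q\sim\mathscr D_b$, its masses on a finite partition form a Dirichlet vector. This vector and the normalized restrictions of $Q$ to the cells of positive measure are mutually independent, and the latter are Dirichlet processes with the restricted parameters.

**(F3)** Given a sample $Y_1,\dots,Y_n$ from $Q\sim\mathscr D_b$, the law of $Q$ is $\mathscr D_{b+\sum_i\delta_{Y_i}}$ (Ferguson, 1973). The sample follows the Pólya scheme: $Y_{n+1}$ is a fresh draw from $b/|b|$ with probability $|b|/(|b|+n)$, and otherwise repeats a uniformly chosen earlier term (Blackwell and MacQueen, 1973).

With $(x)_m=x(x+1)\cdots(x+m-1)$ and $|\boldsymbol m|=m_1+\dots+m_N$, the two Lauricella series we need are

$$
\Phi_2^{(N)}(\boldsymbol b;c;\boldsymbol x)=\sum_{\boldsymbol m}\frac{1}{(c)_{|\boldsymbol m|}}\prod_{j=1}^N\frac{(b_j)_{m_j}x_j^{m_j}}{m_j!},\qquad
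F_D^{(N)}(s,\boldsymbol b;c;\boldsymbol x)=\sum_{\boldsymbol m}\frac{(s)_{|\boldsymbol m|}}{(c)_{|\boldsymbol m|}}\prod_{j=1}^N\frac{(b_j)_{m_j}x_j^{m_j}}{m_j!}.
$$

Both equal $1$ when $N=0$. Let $(V_1,\dots,V_{N+1})$ be Dirichlet with parameters $b_1,\dots,b_{N+1}$ of sum $c$. Its moments are $\mathrm E\prod_{j\le N}V_j^{m_j}=\prod_{j\le N}(b_j)_{m_j}/(c)_{|\boldsymbol m|}$, so expansion in powers of $\boldsymbol x$ gives

$$
\mathrm E\big[\mathrm e^{\sum_{j\le N}x_jV_j}\big]=\Phi_2^{(N)}(\boldsymbol b;c;\boldsymbol x),\qquad
\mathrm E\Big[\Big(1-\sum_{j\le N}x_jV_j\Big)^{-s}\Big]=F_D^{(N)}(s,\boldsymbol b;c;\boldsymbol x),\tag{2}
$$

the second for $\max_j|x_j|<1$. We write $\mathbf 1=(1,\dots,1)$ and $\boldsymbol J=(1,\dots,\gamma-1)$, both of length $\gamma-1$.

Now attach a label $q\in\{1,\dots,\gamma\}$ to each point $x\in\mathbb R$. Let $\beta$ be the product of $\alpha$ and counting measure on the labels, so that $|\beta|=\theta$. For a measure $Q$ on $\mathbb R\times\{1,\dots,\gamma\}$, let $\bar Q$ be its marginal on $\mathbb R$. When $Q$ is a probability measure, put

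$$
L=\int q\,Q(\mathrm dx,\mathrm dq)\in[1,\gamma],\qquad \Lambda=(\gamma!)^a\,L^{-\theta}.
$$

LEMMA. *The function $\Lambda$ is a probability density with respect to $\mathscr D_\beta$. If $Q$ has law $\Lambda\,\mathrm d\mathscr D_\beta$, then $\bar Q$ is a generalized Dirichlet process with parameters $(\alpha,\gamma)$.*

We may therefore realize the model as follows. Under a reference probability $\mathbb P_0$, let $Q\sim\mathscr D_\beta$ and let $(X_i,R_i)_{i\ge1}$ be a sample from $Q$. Set

$$
\mathrm d\mathbb P=\Lambda\,\mathrm d\mathbb P_0,\qquad \tilde P=\bar Q.\tag{3}
$$

Since $\Lambda$ depends on $Q$ alone, under $\mathbb P$ the $X_i$ are still a sample from $\tilde P$. Under $\mathbb P_0$, on the other hand, $\tilde P\sim\mathscr D_{\gamma\alpha}$. We write $\mathrm E$ and $\mathrm E_0$ for the two expectations.

## 3. Finite-Dimensional Distributions

Let $B_1,\dots,B_d$, $d\ge2$, be a measurable partition of $\mathbb R$ with $\alpha_j=\alpha(B_j)>0$. Cells of measure zero carry no mass and can be discarded. In this section $\alpha$ may have atoms.

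PROPOSITION 1. *The vector $(\tilde P(B_1),\dots,\tilde P(B_{d-1}))$ has on the simplex the density*

$$
\frac{(\gamma!)^a\prod_{j=1}^d\sigma_j^{\gamma\alpha_j-1}}{\prod_{j=1}^d\Gamma(\gamma\alpha_j)}\int_0^\infty v^{\theta-1}\mathrm e^{-\gamma v}\prod_{j=1}^d\Phi_2^{(\gamma-1)}\big(\alpha_j\mathbf 1;\gamma\alpha_j;v\sigma_j\boldsymbol J\big)\,\mathrm dv,\tag{4}
$$

*where $\sigma_d=1-\sigma_1-\dots-\sigma_{d-1}$.*

The case $d=2$ gives the density of $\tilde P(B)$. The Dirichlet factor in (4), with parameters multiplied by $\gamma$, comes from the law of $\tilde P$ under $\mathbb P_0$.

## 4. Posterior and Predictive Distributions

From now on $\alpha$ is nonatomic, $n\ge1$, and conditional statements hold for almost every sample. Let $\boldsymbol X=(X_1,\dots,X_n)$ have distinct values $X_1^*,\dots,X_k^*$ with frequencies $\boldsymbol n=(n_1,\dots,n_k)$. For a labelling $\boldsymbol r\in\{1,\dots,\gamma\}^k$ define

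$$
\beta_{\boldsymbol r}=\beta+\sum_{j=1}^kn_j\,\delta_{(X_j^*,r_j)},\qquad
\alpha^*_{q,\boldsymbol r}=\alpha+\sum_{j:\,r_j=q}n_j\,\delta_{X_j^*}.
$$

Thus $\alpha^*_{q,\boldsymbol r}$ is the part of $\beta_{\boldsymbol r}$ with label $q$. Let $a^*_q$ be its total mass, let $\boldsymbol a^*(\boldsymbol n,\boldsymbol r)=(a_1^*,\dots,a_{\gamma-1}^*)$, and put

$$
S(\boldsymbol n)=\sum_{\boldsymbol r}F_D^{(\gamma-1)}\big(\theta,\boldsymbol a^*(\boldsymbol n,\boldsymbol r);\theta+n;\boldsymbol J/\gamma\big).
$$

Expectation with respect to $Q\sim\mathscr D_{\beta_{\boldsymbol r}}$ is denoted by $\mathrm E_{\boldsymbol r}$.

PROPOSITION 2. *Let $\alpha$ be nonatomic. Then*

$$
\ell_n:=\mathrm E_0[\Lambda\mid\boldsymbol X]=(\gamma!)^a\,\gamma^{-\theta-k}\,S(\boldsymbol n),\tag{5}
$$

*and, for every bounded measurable function $Z$ of $Q$,*

$$
\mathrm E[Z\mid\boldsymbol X]=\frac{\gamma^\theta}{S(\boldsymbol n)}\sum_{\boldsymbol r}\mathrm E_{\boldsymbol r}\big[L^{-\theta}Z\big].\tag{6}
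$$

So the data update the Dirichlet parameter in the usual way and leave the weight $L^{-\theta}$ unchanged. For prediction, write $\boldsymbol n^+=(n_1,\dots,n_k,1)$ and $\boldsymbol n_j^+=(n_1,\dots,n_j+1,\dots,n_k)$. Both are frequency vectors of samples of size $n+1$.

PROPOSITION 3. *Let $\alpha$ be nonatomic. Then*

$$
\mathbb P(X_{n+1}\in\cdot\mid\boldsymbol X)=\frac{1}{\theta+n}\,\frac{S(\boldsymbol n^+)}{S(\boldsymbol n)}\,\alpha(\cdot)+\sum_{j=1}^k\frac{n_j}{\theta+n}\,\frac{S(\boldsymbol n_j^+)}{S(\boldsymbol n)}\,\delta_{X_j^*}(\cdot).\tag{7}
$$

The quotients in (7) are the weights $w(\boldsymbol n^+)$ and $w(\boldsymbol n_j^+)$ in formulae (12) and (13) of LMP.

## 5. Means

Let $f:\mathbb R\to\mathbb R$ be measurable with

$$
\int\log(1+|f|)\,\mathrm d\alpha<\infty.\tag{8}
$$

This is equivalent to condition (14) of LMP. By (F1) it makes the mean $M=\tilde P(f)$ finite almost surely. For $t>0$ and $\operatorname{Im}z\ge0$ set

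$$
\varphi_{\boldsymbol r}(t,z)=\exp\Big\{-\sum_{q=1}^\gamma\int\log\big(q+it(f(x)-z)\big)\,\alpha^*_{q,\boldsymbol r}(\mathrm dx)\Big\},
$$

and, whenever the integrals converge absolutely,

$$
\psi(z)=\frac{\Gamma(\theta+n)\,\gamma^\theta}{\Gamma(\theta)\,S(\boldsymbol n)}\sum_{\boldsymbol r}\int_0^\infty t^{n-1}\varphi_{\boldsymbol r}(t,z)\,\mathrm dt.\tag{9}
$$

The Liouville–Weyl integral is $I^m_{c^+}h(\sigma)=\int_c^\sigma\frac{(\sigma-s)^{m-1}}{(m-1)!}h(s)\,\mathrm ds$ for $m\ge1$, taken to be $0$ if $\sigma\le c$. The operator $I^0_{c^+}$ is the identity, and we write $I^m$ when the lower limit is $-\infty$.

PROPOSITION 4. *Let $\alpha$ be nonatomic, and let $f$ satisfy* (8) *and not be $\alpha$-almost everywhere constant.*

(i) *For $\operatorname{Im}z>0$ the integrals in* (9) *converge absolutely, and*

$$
i^n\psi(z)=(n-1)!\;\mathrm E\big[(M-z)^{-n}\mid\boldsymbol X\big].\tag{10}
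$$

(ii) *The posterior law of $M$ is absolutely continuous. The limit*

$$
\rho(\sigma)=\lim_{\varepsilon\downarrow0}\frac1\pi\,I^{n-1}\operatorname{Im}\big[i^n\psi(\cdot+i\varepsilon)\big](\sigma)\tag{11}
$$

*exists for almost every $\sigma$ and is a posterior density of $M$.*

(iii) *Let $c=\inf\operatorname{supp}(\alpha\circ f^{-1})$. At every $\sigma$ such that*

$$
I^{n-1}\Big[\sum_{\boldsymbol r}\int_0^\infty t^{n-1}|\varphi_{\boldsymbol r}(t,\cdot)|\,\mathrm dt\Big](\sigma)<\infty,\tag{12}
$$

*the limit* (11) *exists, and*

$$
\rho(\sigma)=\frac{(-1)^p}{\pi}\times\begin{cases}I^{n-1}_{c^+}\operatorname{Im}\psi(\sigma)&\text{if }n=2p,\\[2pt] I^{n-1}_{c^+}\operatorname{Re}\psi(\sigma)&\text{if }n=2p+1.\end{cases}\tag{13}
$$

*Remark.* Formulae (13) and (9) are formulae (16) and (17) of LMP with the following corrections.

1. The signs depend on $n$ modulo $4$, as in James et al. (2010). The printed sign gives a negative density for $n=1$.
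2. The factor $(\gamma!)^a$ in the denominator of their (17) has to be removed, as (10) shows.
3. The lower limit $c$ refers to $\alpha\circ f^{-1}$ rather than to $\alpha$.
4. Constant $f$, for which $M$ has no density, has to be excluded.
5. LMP assert (13) for every $\sigma$ with no convergence condition. That assertion is false, so we cannot prove it as printed. The form that always holds is (11).

EXAMPLE. Take $\gamma=1$, let $\alpha$ be Lebesgue measure on $[0,2]$, and let $f$ be the indicator of $(1,2]$. Suppose $n=2$ and both observations lie in $[0,1]$. By (F3) the posterior density of $M$ is $3(1-\sigma)^2$ on $(0,1)$. For $0<s<1$, the residue at $t=i/(1-s)$ gives

$$
\operatorname{Im}\psi(s)=\frac{6}{2i}\int_{-\infty}^\infty\frac{t\,\mathrm dt}{(1-its)^3\,(1+it(1-s))}=6\pi(1-s).
$$

Hence $\pi^{-1}I^1_{0^+}\operatorname{Im}\psi(\sigma)=6\sigma-3\sigma^2$, which is not the posterior density with either sign.

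The last result goes beyond LMP and is not needed for Proposition 4. It gives a simple criterion for (12), and a limit-free formula that needs no such criterion. Let

$$
\lambda=\gamma\,\alpha\circ f^{-1}+\sum_{i=1}^n\delta_{f(X_i)}.
$$

This measure has mass $\theta+n$, and it is the image of every $\beta_{\boldsymbol r}$ under $(x,q)\mapsto f(x)$.

COROLLARY 5. *Assume the hypotheses of Proposition* 4.

(i) *If $n\ge2$ and every atom of $\lambda$ has mass less than $\theta+1$, then* (12) *and* (13) *hold for every $\sigma$.*

(ii) *If $\lambda(\mathbb R\setminus\{\sigma\})>1$, which excludes at most finitely many $\sigma$, then the limit* (11) *exists. It equals $\pi^{-1}\operatorname{Re}\psi(\sigma)$ for $n=1$, and for $n\ge2$ it is given by the absolutely convergent integral*

$$
\rho(\sigma)=\frac{1}{\pi\,(n-2)!}\int_0^\infty\tau^{n-2}\operatorname{Re}\psi(\sigma+i\tau)\,\mathrm d\tau.\tag{14}
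$$

For injective $f$ the condition in (i) reads $\max_jn_j<\gamma a+1$, so it holds for every sample without ties. In the Example $\lambda(\{0\})=\theta+1$, so the strict inequality cannot be relaxed.

## Appendix A

*Proof (of the Lemma).* Let $G=TQ$ be as in (F1) with $b=\beta$, and set
$$
W=(\gamma!)^a\,\mathrm e^{-G(q-1)}=(\gamma!)^a\,\mathrm e^{-T(L-1)}.
$$
For bounded measurable $h\ge0$ on $\mathbb R$, (F1) gives

$$
\mathrm E_0\big[W\mathrm e^{-\bar G(h)}\big]=(\gamma!)^a\exp\Big\{-\sum_{q=1}^\gamma\int\log(q+h)\,\mathrm d\alpha\Big\},
$$

which equals (1). Thus $W$ is a probability density. Under it, $\bar G$ has the law of $\xi$, and so $\bar Q=\bar G/\bar G(\mathbb R)$ has the law of $\xi/\xi(\mathbb R)$. Integrating out $T\sim\mathrm{Gamma}(\theta,1)$ gives $\mathrm E_0[W\mid Q]=(\gamma!)^aL^{-\theta}=\Lambda$. □

*Proof (of Proposition 1).* Put $\sigma_j=\tilde P(B_j)$ and $V_{jq}=Q(B_j\times\{q\})/\sigma_j$. By (F2), under $\mathbb P_0$ the vectors $\boldsymbol\sigma,\boldsymbol V_1,\dots,\boldsymbol V_d$ are independent and Dirichlet. The parameters are $(\gamma\alpha_1,\dots,\gamma\alpha_d)$ for $\boldsymbol\sigma$ and $(\alpha_j,\dots,\alpha_j)$ for $\boldsymbol V_j$. Moreover,
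$$
L=\gamma-\sum_{j=1}^d\sigma_j\sum_{l=1}^{\gamma-1}l\,V_{j,\gamma-l}.
$$
Writing $L^{-\theta}=\Gamma(\theta)^{-1}\int_0^\infty v^{\theta-1}\mathrm e^{-vL}\,\mathrm dv$ and using (2), we get

$$
\mathrm E_0[\Lambda\mid\boldsymbol\sigma]=\frac{(\gamma!)^a}{\Gamma(\theta)}\int_0^\infty v^{\theta-1}\mathrm e^{-\gamma v}\prod_{j=1}^d\Phi_2^{(\gamma-1)}(\alpha_j\mathbf 1;\gamma\alpha_j;v\sigma_j\boldsymbol J)\,\mathrm dv.
$$

By (3), the density of $\boldsymbol\sigma$ under $\mathbb P$ is this function times the Dirichlet density $\Gamma(\theta)\prod_j\sigma_j^{\gamma\alpha_j-1}/\Gamma(\gamma\alpha_j)$. The product is (4). □

*Proof (of Proposition 2).* Under $\mathbb P_0$ the pairs $(X_i,R_i)$ follow the Pólya scheme of (F3). The fresh draws have independent uniform labels and, since $\alpha$ is nonatomic, distinct locations. Hence, given $\boldsymbol X$, tied observations share a label and the $k$ labels are independent and uniform. By (F3),

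$$
\mathrm E_0[\Lambda Z\mid\boldsymbol X]=(\gamma!)^a\gamma^{-k}\sum_{\boldsymbol r}\mathrm E_{\boldsymbol r}[L^{-\theta}Z].
$$

Under $\mathscr D_{\beta_{\boldsymbol r}}$ the masses $V_q=Q(\mathbb R\times\{q\})$ are Dirichlet with parameters $a_1^*,\dots,a_\gamma^*$, and $L=\gamma\big(1-\sum_{l<\gamma}(l/\gamma)V_{\gamma-l}\big)$. So (2) gives

$$
\mathrm E_{\boldsymbol r}[L^{-\theta}]=\gamma^{-\theta}F_D^{(\gamma-1)}\big(\theta,(a^*_{\gamma-1},\dots,a_1^*);\theta+n;\boldsymbol J/\gamma\big).
$$

Reversing the labels $1,\dots,\gamma-1$ only permutes the vectors $\boldsymbol r$, so these terms sum to $\gamma^{-\theta}S(\boldsymbol n)$. Taking $Z=1$ proves (5). Formula (6) is then Bayes' rule, $\mathrm E[Z\mid\boldsymbol X]=\mathrm E_0[\Lambda Z\mid\boldsymbol X]/\ell_n$. □

*Proof (of Proposition 3).* By Bayes' rule and the tower property,

$$
\mathbb P(X_{n+1}\in B\mid\boldsymbol X)=\mathrm E_0\Big[\frac{\ell_{n+1}}{\ell_n}\,1_B(X_{n+1})\,\Big|\,\boldsymbol X\Big].
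$$

Under $\mathbb P_0$ the conditional law of $X_{n+1}$ is $(\gamma\alpha+\sum_jn_j\delta_{X_j^*})/(\theta+n)$. By (5), the quotient $\ell_{n+1}/\ell_n$ equals $S(\boldsymbol n^+)/(\gamma S(\boldsymbol n))$ if $X_{n+1}$ is a new value, and $S(\boldsymbol n_j^+)/S(\boldsymbol n)$ if $X_{n+1}=X_j^*$. This is (7). □

*Proof (of Proposition 4).* (i) Put $w=i(M-z)$, so that $\operatorname{Re}w=\operatorname{Im}z>0$. Apply (F1) with $b=\beta_{\boldsymbol r}$ and $h=q-1+it(f-z)$, and integrate out $T$. This gives the Cifarelli–Regazzini identity

$$
\varphi_{\boldsymbol r}(t,z)=\mathrm E_{\boldsymbol r}\big[(L+tw)^{-\theta-n}\big].
$$

The beta integral

$$
\int_0^\infty t^{n-1}(L+tw)^{-\theta-n}\,\mathrm dt=\frac{\Gamma(n)\Gamma(\theta)}{\Gamma(\theta+n)}\,L^{-\theta}w^{-n}
$$

holds for $w>0$, and hence for $\operatorname{Re}w>0$ by analyticity. Fubini's theorem applies because $|L+tw|\ge1+t\operatorname{Im}z$. The factor $L^{-\theta}$ is exactly the weight in (6), so (9) becomes $\psi(z)=\Gamma(n)\,\mathrm E[w^{-n}\mid\boldsymbol X]$. This is (10).

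(ii) Choose $y_0$ such that $B=\{f\le y_0\}$ and its complement both have positive $\alpha$-measure. Under $\mathscr D_{\beta_{\boldsymbol r}}$ we have $M=VM_1+(1-V)M_2$. Here $V=\bar Q(B)$, and $M_1\le y_0<M_2$ are the means of $f$ under the normalized restrictions of $\bar Q$ to $B$ and $B^c$. By (F2), $V$ is a beta variable independent of $(M_1,M_2)$. So $M$ has a density under each $\mathscr D_{\beta_{\boldsymbol r}}$, and by (6) it has a posterior density.

Let $C(z)=\mathrm E[(M-z)^{-1}\mid\boldsymbol X]$ for $\operatorname{Im}z>0$. Then $\pi^{-1}\operatorname{Im}C(\sigma+i\varepsilon)$ is the Poisson integral of the posterior density. The Poisson integral of an integrable function converges to that function almost everywhere as $\varepsilon\downarrow0$ (Stein and Weiss, 1971, Chapter I). It therefore suffices to show that

$$
I^{n-1}\big[i^n\psi(\cdot+i\varepsilon)\big](\sigma)=C(\sigma+i\varepsilon).\tag{A1}
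$$

By (10), $i^n\psi=C^{(n-1)}$, which settles $n=1$. For $n\ge2$ we need the decay of $\psi$. Since $|q+it(y-z)|\ge\max(1,t|y-z|)$ for real $y$ and $\operatorname{Im}z\ge0$,

$$
|\varphi_{\boldsymbol r}(t,z)|\le\exp\Big\{-\int\log\max(1,t|y-z|)\,\lambda(\mathrm dy)\Big\}.\tag{A2}
$$

Choose $K$ with $m=\lambda([-K,K])>n$. For $|z|>K$ the bound is at most $\max(1,t(|z|-K))^{-m}$, whence

$$
\int_0^\infty t^{n-1}|\varphi_{\boldsymbol r}(t,z)|\,\mathrm dt=O(|z|^{-n})\qquad(|z|\to\infty).\tag{A3}
$$

Thus the left side of (A1) converges, and it tends to $0$ as $\sigma\to-\infty$. So does the right side, by dominated convergence. The two sides have the same $(n-1)$th derivative, so their difference is a polynomial vanishing at $-\infty$. This proves (A1).

(iii) The modulus $|\varphi_{\boldsymbol r}(t,s+i\varepsilon)|$ is nonincreasing in $\varepsilon\ge0$, and $\varphi_{\boldsymbol r}(t,s+i\varepsilon)\to\varphi_{\boldsymbol r}(t,s)$ as $\varepsilon\downarrow0$. Under (12), dominated convergence therefore lets us put $\varepsilon=0$ in (11).

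Almost surely $M\ge c$ and $\lambda$ is carried by $[c,\infty)$. For $s<c$, (A2) gives $|\varphi_{\boldsymbol r}(t,s)|\le\max(1,t(c-s))^{-\theta-n}$. Hence (10) extends by continuity to $z=s$, and shows that $i^n\psi(s)$ is real. The integration can thus start at $c$. Finally, $\operatorname{Im}[i^n\psi]$ equals $(-1)^p\operatorname{Im}\psi$ for $n=2p$ and $(-1)^p\operatorname{Re}\psi$ for $n=2p+1$. □

*Proof (of Corollary 5).* (i) By (A3) and $|\varphi_{\boldsymbol r}|\le1$, it suffices to show that $\int_1^\infty t^{n-1}|\varphi_{\boldsymbol r}(t,s)|\,\mathrm dt$ is integrable in $s$ near each $s_0\in\mathbb R$. Choose $\delta>0$ such that $U=(s_0-2\delta,s_0+2\delta)$ has mass $b=\lambda(U)<\theta+1$, and let $|s-s_0|<\delta$. The complement of $U$ contributes to (A2) a factor of at most $(t\delta)^{b-\theta-n}$, which is enough if $b<\theta$.

If $b\ge\theta$, choose $\eta$ with $b-\theta<\eta<\min(b,1)$. By $\max(1,x)\ge x^{\eta/b}$ and Jensen's inequality, $U$ contributes a factor of at most $b^{-1}t^{-\eta}\int_U|y-s|^{-\eta}\lambda(\mathrm dy)$. Therefore

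$$
t^{n-1}|\varphi_{\boldsymbol r}(t,s)|\le\text{const}\cdot t^{b-\theta-\eta-1}\int_U|y-s|^{-\eta}\,\lambda(\mathrm dy),
$$

which is integrable over $t>1$, $|s-s_0|<\delta$.

(ii) An excluded $\sigma$ is an atom of $\lambda$ of mass at least $\theta+n-1>0$, and there are finitely many of these. For any other $\sigma$, choose $\delta>0$ with $m=\lambda\{y:|y-\sigma|\ge\delta\}>1$. If $n=1$, then (A2) gives $|\varphi_{\boldsymbol r}(t,\sigma)|\le\max(1,t\delta)^{-m}$, so (12) holds and (13) applies.

Let $n\ge2$. For $\operatorname{Re}w>0$ we have $(n-1)\int_0^\infty\tau^{n-2}(\tau+w)^{-n}\,\mathrm d\tau=1/w$. Together with (10) and Fubini's theorem, this yields

$$
\frac1{(n-2)!}\int_0^\infty\tau^{n-2}\psi(\sigma+i\varepsilon+i\tau)\,\mathrm d\tau=\mathrm E\Big[\frac1{\varepsilon+i(M-\sigma)}\,\Big|\,\boldsymbol X\Big].
$$

The real part of the right side is $\operatorname{Im}C(\sigma+i\varepsilon)$. In view of (A1), it remains to let $\varepsilon\downarrow0$. By the monotonicity in $\varepsilon$ noted above, this is justified once the double integral at $\varepsilon=0$ converges absolutely. Substitute $u=t\tau$ and write $v=\max(1,u)$. By (A2),

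$$
\begin{aligned}
\int_0^\infty\!\!\int_0^\infty\tau^{n-2}t^{n-1}|\varphi_{\boldsymbol r}(t,\sigma+i\tau)|\,\mathrm d\tau\,\mathrm dt
&\le\int_0^\infty u^{n-2}v^{m-\theta-n}\int_0^\infty\max(v,t\delta)^{-m}\,\mathrm dt\,\mathrm du\\
&=\frac{m}{(m-1)\delta}\int_0^\infty u^{n-2}v^{1-\theta-n}\,\mathrm du<\infty.
\end{aligned}
$$

This proves (14). □
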